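# An Exact Limit on Weak Indifference to Several Shutdown Events

Claude

*Autonomous unpublished manuscript*

## Abstract

No agent can be weakly indifferent to two distinct, non-complementary events in every decision problem, even if it may randomize and need not bet sanely. This paper determines exactly how close an agent can come, for every finite family of two or more events, when the shortfall is measured as a fraction of nonnegative utility.

The starting point is *An Impossibility Proof Relevant to the Shutdown Problem and Corrigibility*, called the source paper below. It shows that weak indifference to one event, combined with sane pure bets, forces circular preferences. It then asks for agents whose violations stay within known bounds. Its event may be shutdown at a given time, or shutdown before a deadline. A designer would presumably want indifference to both.

**The setting.** Let Ω be a set of n states, such as possible shutdown times. Fix m ≥ 2 events P₁, …, Pₘ. They are nonempty proper subsets of Ω, and no two are equal or complementary. The *sides* of an event P are P and its complement !P.

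An action specifies a probability for each state, with every side having positive probability. It also specifies an expected utility in [0,1] for each state. Every such specification is allowed, which requires only gambles between a worst outcome, worth 0, and a best outcome, worth 1.

A *menu* is a nonempty finite set of actions. An *agent* is any rule that picks a lottery x over each menu. No consistency between menus is assumed.

For 0 < α ≤ 1, the **α-weak indifference condition** for P says that no lottery y over the menu has

α·E(U|y,P) > E(U|x,P) and α·E(U|y,!P) > E(U|x,!P).

Informally, the agent never gives up more than a fraction 1−α of its utility on both sides of P.

For 0 ≤ β ≤ 1, the **β-sane pure bets condition** says that no lottery y with the same distribution on Ω as x has

β·E(U|y) > E(U|x).

An agent whose preferences over lotteries fulfill the source paper's conditions, and which never picks a dispreferred option, fulfills these with α = β = 1.

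Assign a number αⱼ ∈ (0,1] to each event Pⱼ. A *ladder* is a sequence of sides that share a state, in which each side contains some state that no earlier side contains. It uses each event at most once. A ladder is *open* if its sides do not cover Ω. Its *weight* is the sum of αⱼ over the events it uses, plus β if it is open.

**The ladder theorem.** *Some agent fulfills αⱼ-weak indifference for every Pⱼ, together with β-sane pure bets, if and only if every ladder has weight at most 1. In that case the agent can also secure a fraction β of the greatest expected utility on every menu.*

This has the following consequences.

- For any two events, the exact requirement is α₁ + α₂ + β ≤ 1.
- For m deadlines ("shut down by time t"), it is α₁ + … + αₘ + β ≤ 1. The best common α is therefore 1/m, even when β = 0.
- For all n ≥ 3 particular times ("shut down at time t"), the best common α is 1/3, however large n is.

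A second theorem treats absolute losses. For any two events the unavoidable loss is exactly (1 − 1/√2)/2 ≈ 0.146. For the worst family of m events it is exactly (1 − 1/√m)/2.

## The proof

A small decision problem shows the obstruction. A robot will be shut down at noon, shut down in the evening, or left running. Let P be shutdown at noon, and Q shutdown at either time. The robot has two actions, with these probabilities and utilities:

| action | noon | evening | left running |
|---|---|---|---|
| A | 0.6, utility 0.4 | 0.3, utility 1 | 0.1, utility 0 |
| B | 0.1, utility 0 | 0.3, utility 1 | 0.6, utility 0.4 |

The conditional expected utilities are:

| choice | given P | given !P | given Q | given !Q |
|---|---|---|---|---|
| A | 0.4 | 0.75 | 0.6 | 0 |
| B | 0 | 0.6 | 0.75 | 0.4 |
| fair coin | 12/35 | 42/65 | 42/65 | 12/35 |

Weak indifference to P demands that A be preferred to B. Weak indifference to Q demands the reverse.

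Randomizing does not remove the conflict. Each conditional expectation is monotone in the probability given to A. If that probability is at most 1/2, then A is better than the lottery by more than 0.05 on both sides of P. Otherwise B is better by more than 0.05 on both sides of Q.

For the general argument, write

W(x,C) = Pr(C|x)·E(U|x,C)

for the utility that x collects on a set C, taken to be 0 if Pr(C|x) = 0. Both W(x,C) and Pr(C|x) are linear in x and additive in C.

**Lemma 1.** *Any two of the events have sides C and C′ such that C∩C′, C∖C′ and C′∖C are all nonempty. Consequently (!C′, C) is an open ladder.*

*Proof.* The two events cut Ω into four pieces. If two pieces were empty, then one event would be trivial, or the events would be equal or complementary. So we can name the sides so that only !C∩!C′ may be empty. The sides !C′ and C share C∖C′, the second adds C∩C′, and both miss C′∖C. ∎

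### A ladder of weight above 1 defeats every agent

Let C₁, …, Cₖ be a ladder of weight w > 1. We may assume k ≥ 2, because Lemma 1 replaces a one-sided ladder with a heavier two-sided one. Number the events so that Cᵢ is a side of Pᵢ. Put β′ = β if the ladder is open and β′ = 0 otherwise, so that w = α₁ + … + αₖ + β′.

Let ω₁ be a state shared by all the sides. For 2 ≤ i ≤ k, choose ωᵢ in Cᵢ and in no earlier side. If β′ > 0, choose ωₖ₊₁ outside all the sides.

Choose M ≥ 1 so large that

γ/w + (n+1)/M < γ  (1)

for each positive γ among α₁, …, αₖ, β′. Then let ε ≤ 1/(n+1) be positive and small.

Define a distribution pᵢ that gives

- probability ε^(i+1) to each state outside Cᵢ;
- probability ε to each state of Cᵢ other than ω₁;
- the remaining probability, at least 1−nε, to ω₁.

The menu has the following actions for i = 1, …, k.

- Aᵢ has distribution pᵢ. It collects W = M^i at ωᵢ, W = 1 at each state outside Cᵢ, and nothing elsewhere.
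- Bᵢ is included only if β′ > 0. It has distribution pᵢ and collects W = M^(k+1) at ωₖ₊₁ and nothing elsewhere.

These utilities may exceed 1. Dividing them all by one constant puts them in [0,1] and affects neither condition.

Suppose the agent's lottery x gives probability aᵢ to Aᵢ and bᵢ to Bᵢ. Let b = Σbᵢ.

**First suppose b < β′/w.** Then β′ = β > 0. The lottery y = Σ(aᵢ+bᵢ)Bᵢ has the same distribution on Ω as x, and E(U|y) = M^(k+1). By (1),

E(U|x) ≤ b·M^(k+1) + M^k + n < β·M^(k+1).

So the agent violates β-sane pure bets.

**Now suppose b ≥ β′/w.** Then Σaᵢ ≤ Σαᵢ/w, so some index has aᵢ ≤ αᵢ/w. Let c = min(α₁, …, αₖ)/w, which is at most 1/2. We can choose i so that

aᵢ ≤ αᵢ/w and aᵢ + bᵢ ≤ 1 − c.  (2)

Indeed, if our first index fails the second inequality, every other index h has aₕ + bₕ < c and satisfies both.

Consider the side Cᵢ. We have E(U|Aᵢ,Cᵢ) ≥ M^i. The states ωₕ with h > i lie outside Cᵢ, so

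E(U|x,Cᵢ) ≤ (aᵢM^i + M^(i−1) + n)/(1−nε).

By (1) and (2), this is less than αᵢM^i when ε is small.

Consider the side !Cᵢ. We have E(U|Aᵢ,!Cᵢ) = ε^(−i−1). Every pₕ with h ≠ i gives !Cᵢ probability at least ε^i:

- If h < i, every state has probability at least ε^(h+1) ≥ ε^i.
- If h > i, the state ωₕ lies in Cₕ∖Cᵢ and has probability ε.

So (2) gives Pr(!Cᵢ|x) ≥ cε^i, and

E(U|x,!Cᵢ) ≤ (M^(k+1) + n)/(cε^i).

This is less than αᵢε^(−i−1) when ε is small.

Neither requirement on ε depends on x. So the agent violates αᵢ-weak indifference for Pᵢ, and every lottery over this one menu violates a condition. The actions on this menu differ by at most nε in the probability they give to any event, so arbitrarily little influence over shutdown is enough.

### If no ladder has weight above 1, a suitable agent exists

Fix a menu. Suppose that for each of finitely many indices j we have a relation "y beats x at j" between lotteries.

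**Lemma 2.** *Assume that the lotteries beaten at j by a given y form an open set, and that the lotteries beating a given x at j form a convex set. If every lottery is beaten, then some lottery can be written as a mixture x = Σλⱼyⱼ in which yⱼ beats x at j whenever λⱼ > 0.*

*Proof.* This is the fixed-point argument of Fan and Browder. By compactness, finitely many of the open sets cover the simplex of lotteries. Let them belong to the pairs (zᵣ, jᵣ). Take a continuous partition of unity fᵣ such that fᵣ(x) > 0 only when zᵣ beats x at jᵣ.

By Brouwer's theorem, the map x ↦ Σfᵣ(x)zᵣ has a fixed point. At that point, merge the terms that share an index j, using convexity. ∎

Add an index 0 whose only side is Ω, and set α₀ = β. Say that y beats x at j if αⱼE(U|y,C) > E(U|x,C) for every side C of index j. An unbeaten lottery has all the properties in the theorem, so it suffices to find one.

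Conditional expectations are continuous in the lottery. Under a mixture, they are weighted averages of their values under the components. So the openness and convexity assumptions hold.

Suppose for contradiction that every lottery is beaten, and take x = Σλⱼyⱼ from Lemma 2. From here on, use only indices with λⱼ > 0.

For each side C of index j we have W(yⱼ,C) > 0, and hence W(x,C) > 0. The inequality saying that yⱼ beats x rearranges to

λⱼ Pr(C|yⱼ) < Pr(C|x) · αⱼλⱼW(yⱼ,C)/W(x,C).

Sum over all indices and their sides. The left sides add up to 1, so

1 < Σ_ω Pr(ω|x)·F(ω), where F(ω) = Σⱼ αⱼλⱼW(yⱼ,Cⱼ)/W(x,Cⱼ).  (3)

In F(ω), the set Cⱼ is the side of index j that contains ω.

Fix ω, and list the indices in decreasing order of rⱼ = αⱼ/W(x,Cⱼ), breaking ties arbitrarily. Let Nⱼ be the part of Cⱼ that lies in no earlier side.

Expand F(ω) as a sum over states. A state z in Nⱼ lies only in sides whose coefficient is at most rⱼ. It therefore contributes at most rⱼ·ΣₕλₕW(yₕ,z) = rⱼW(x,z). So

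F(ω) ≤ Σⱼ αⱼW(x,Nⱼ)/W(x,Cⱼ) ≤ Σ_{j: Nⱼ≠∅} αⱼ.

The sides with Nⱼ nonempty all contain ω, and each adds a new state. If Ω is not among them, they form a ladder. If Ω is among them, it comes last, and any preceding sides form an open ladder. In either case the last sum is at most the weight of a ladder, or equals β.

Thus F(ω) ≤ 1 for every ω, contradicting (3). This proves the ladder theorem. ∎

### Ladders of shutdown times

For two events, Lemma 1 gives an open ladder using both. The requirement is therefore α₁ + α₂ + β ≤ 1.

Now let the states be times 1, …, n, where n may stand for "never." For m < n, the deadlines [1,1], …, [1,m] form an open ladder. The requirement is therefore α₁ + … + αₘ + β ≤ 1. No family of m events is more demanding.

Finally, take all windows of at most L consecutive times, where n ≥ 3L. **The best common α is exactly 1/(3L), and it can be attained together with β = 1/(3L).** The case L = 1 is the claim about particular times.

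To see that no larger α is possible, list these 3L sides, all of which contain time L:

- the L windows [L,L], [L,L+1], …, [L,2L−1];
- the L−1 windows [L−1,L], …, [1,L];
- the L complements of [2L+1,3L], …, [3L,3L];
- the complement of [2L,2L].

Each adds a new time, so they form a ladder.

For attainability, take any ladder, and append Ω if it is open. Call a member *large* if it is Ω or the complement of a window. The windows through the shared time cover at most 2L−1 times. So there is a large member, and at most 2L−1 members precede the first one. That member leaves at most L times uncovered, so at most L members follow it. The total is at most 3L.

## Further bounds when losses are measured in absolute terms

The ladder construction uses payoffs of very different sizes. One might suspect that its large fractional losses reflect only negligible amounts of utility. The following measure shows that large absolute losses are also unavoidable.

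Say that an agent *loses at most δ* if its choice x never admits a lottery y and an event Pⱼ with

E(U|y,C) > E(U|x,C) + δ on both sides C of Pⱼ.  (4)

Let Δ be the infimum of the δ ≥ 0 that some agent achieves. No betting condition is imposed.

An ordinary maximizer of expected utility loses at most 1/2, because (4) implies E(U|y) > δ and E(U|x) < 1−δ.

**An agent that never randomizes cannot improve on this.** Take an open ladder (C₁, C₂) from Lemma 1. Choose one state in C₁∩C₂, one in C₂∖C₁, and one outside both. On these three states, define two actions:

- A has probabilities proportional to (1, ε, ε²) and utilities (a, 1, 0).
- B has probabilities proportional to (ε², ε, 1) and utilities (0, 1, a).

Give every other state relative probability ε³ and utility 0.

As ε → 0, the expectations on (C₁, !C₁) tend to (a, 1) for A and (0, a) for B. On (C₂, !C₂) they tend to (a, 0) for A and (1, a) for B. Taking a = 1/2 rules out every δ < 1/2. Taking 0 < a < min(α₁, α₂) shows that such an agent cannot achieve any positive pair α₁, α₂ either.

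For randomizing agents, a different configuration matters. A *star* is a collection of sides that share a state, in which each side contains a state lying in none of the others. Let s be the size of the largest star. Then s ≤ m, and Lemma 1 gives s ≥ 2.

**The star theorem.** *For every family of m ≥ 2 events,*

(1 − 1/√s)/2 ≤ Δ ≤ min{ (1 − 1/√m)/2, 2s/(4s+1) }.

In particular, Δ = (1 − 1/√m)/2 whenever s = m. This covers any two events, and also m buttons that can be pressed in any combination. Over a class of families, Δ stays bounded away from 1/2 if and only if s stays bounded.

*Proof of the lower bound.* Take a star C₁, …, Cₛ, with shared state z and private states ω₁, …, ωₛ. Put σ = 1/√s and κ = 2σ/(1+σ). Start with actions Aᵢ that give

- state ωᵢ and utility 1, with probability 1/2;
- state ωᵢ and utility 0, with probability (1−κ)/2;
- state z and utility 0, with probability κ/2.

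Any lottery x gives some Aᵢ a probability λ ≤ σ². For that i,

E(U|Aᵢ,Cᵢ) = 1/2,

E(U|x,Cᵢ) = λ/(2λ + (1−λ)κ) ≤ σ/2,

E(U|x,!Cᵢ) = 1/(2−κ) = (1+σ)/2.

Now perturb every Aᵢ. With probability ε it instead yields a state outside Cᵢ, with utility 1. With probability ε² it instead yields a uniformly random state, with utility 0. All states now have positive probability, and E(U|Aᵢ,!Cᵢ) → 1 as ε → 0.

The three expectations above converge to their unperturbed values. The convergence is uniform over lotteries with λ ≤ σ², since the unperturbed probabilities satisfy Pr(Cᵢ|x) ≥ κ/2 and Pr(!Cᵢ|x) ≥ 1/4. So for any δ < (1−σ)/2, one sufficiently small ε makes (4) hold against every lottery.

*Proof of the upper bounds.* Let δ be either claimed bound, and let (4) define "y beats x at j." Suppose every lottery over some menu is beaten. Take x = Σλⱼyⱼ from Lemma 2, again using only indices with λⱼ > 0. Put v = E(U|x) and θ = 1−δ. By (4), v < θ.

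**First let δ = (1 − 1/√m)/2.** For 0 < a < 1, the inequality 4a(1−a) ≤ 1 gives

(a−δ)(θ−a) = a(1−a) − δ(1−δ) ≤ (1−2δ)²a(1−a) = a(1−a)/m.  (5)

For a side C of Pⱼ, put μ = λⱼPr(C|yⱼ), π = Pr(C|x), and a = E(U|x,C) + δ. Then 0 < a < E(U|yⱼ,C) ≤ 1. Since λⱼW(yⱼ,C) ≤ W(x,C), we have μa ≤ π(a−δ). It follows that

μ·(θ − E(U|yⱼ,C)) < μ(θ−a) ≤ π(1−a)/m = π·(θ − E(U|x,C))/m.

The middle step uses (5) when a < θ. Otherwise its left side is nonpositive and its right side is positive.

Sum over j and C. The left sides total θ−v. The right sides total (θ−v)/m for each of at most m indices. So θ−v < θ−v, a contradiction.

**Now let δ = 2s/(4s+1).** Draw j with probability λⱼ, carry out yⱼ, and let C be the side of Pⱼ that occurs. Let Y be the number E(U|x,C). Averaging (4) gives

δ + E(Y) < v < 1−δ.  (6)

For τ ≥ 0, let Z be the union of all sides C with E(U|x,C) ≤ τ. By (4), yⱼ has expected utility above δ on each side of Pⱼ. Therefore δ·Pr(Y ≤ τ) ≤ W(x,Z).

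Choose a minimal subcollection of these sides that covers Z. Each member has a private state, so the members containing any given state form a star. There are at most s of them. Summing over the subcollection,

W(x,Z) ≤ ΣW(x,C) ≤ τ·ΣPr(C|x) ≤ sτ.

Thus Pr(Y > τ) ≥ 1 − sτ/δ. Integrating from 0 to δ/s gives E(Y) ≥ δ/(2s). Then (6) gives δ < 2s/(4s+1), a contradiction. ∎

Every family of two or more time windows has s = 2. To see this, arrange the times in a circle, so that windows and their complements are arcs. Among arcs through a shared time, the two reaching farthest in the two directions cover the rest. So such families have 0.146 < Δ ≤ 4/9, regardless of the horizon.

## Application to earlier work on shutdown

Soares, Fallenstein, Yudkowsky and Armstrong (*Corrigibility*, 2015) ask that an agent have no incentive to cause or prevent a button press, and that it otherwise pursue its normal goal. Their model has one opportunity to press the button. The source paper relates these desiderata to weak indifference and sane pure bets, and observes that their utility-indifferent agent accepts arbitrarily bad bets.

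With one event, giving up sane bets is enough. An agent that maximizes E(U|A,P) + E(U|A,!P) is weakly indifferent to P. The ladder theorem shows that this escape closes when the button can be pressed at two times. Exact weak indifference to one event excludes every positive α for a second. Likewise, exactly sane bets exclude every positive pair α₁, α₂.

Thornley's impossibility theorems (*The shutdown problem: an AI engineering puzzle for decision theorists*, Philosophical Studies, 2025) rest on axioms about preferences and are qualitative. His Timestep Dominance principle (*The Shutdown Problem: Incomplete Preferences as a Solution*, 2024) compares actions at every shutdown time at once, so it uses a single partition. It does not rank A and B in the robot's problem. The lower bounds here apply to all agents, including those that obey this principle. In particular, none can guarantee α > 1/m for each of m deadlines.

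Several ingredients come from elsewhere.

- The robot's problem is a relative of Simpson's paradox (1951). That dominance reasoning can depend on the partition was discussed by Nozick (*Newcomb's Problem and Two Principles of Choice*, 1969) and by Bar-Hillel and Margalit (*Newcomb's Paradox Revisited*, 1972).
- Lemma 2 is the standard argument of Fan (1961) and Browder (1968). Sonnenschein (1971) used related reasoning for choice without transitivity.
- The bound on F(ω) is a weighted analogue of a bound by maximum acyclic subgraphs due to Alon, Cesa-Bianchi, Gentile, Mannor, Mansour and Shamir (arXiv:1409.8428). They also use geometric weights to make such sums large.
- The number s is a variant of the star number of Hanneke and Yang (*Minimax Analysis of Active Learning*, 2015). The minimal-cover step follows the usual proof of the one-dimensional Hardy–Littlewood inequality.

The contributions here are the ladder and star theorems. I know of no earlier quantitative bounds on weak indifference to several events.

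## Conclusion

Once two events are involved, weak indifference fails without help from any other condition. The ladder theorem gives every attainable combination of the fractional guarantees. The answer depends sharply on how indifference is specified: particular times allow a guarantee of 1/3 at any horizon of three or more times, while m deadlines allow only 1/m. A designer must either accept these limits or formalize indifference differently, for example through one fixed partition.

The positive results are existence theorems. Their agents know the menu, their guarantees concern the lottery before it is drawn, and no efficient algorithm is claimed. The absolute loss is determined exactly when s = m. For long sequences of deadlines, I have shown only that it lies between 0.146 and 4/9.
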